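# Variance estimation in regression of growing dimension: optimal rates and the exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax error of variance estimation in Gaussian nonparametric regression depends on the dimension $d$. For a regular grid and a Hölder ball of smoothness $s$ and radius $L$, we find this error for all $n$, $d$, $L$ and exponential confidence levels, up to factors depending on $s$ only. When the dimension and the side of the grid both grow, the minimax mean absolute error is equivalent to
$$\tfrac14 r_s^2L^2n^{-2s/d}\,(2s/d+\log\log n/\log n),$$
where $r_s$ is an optimal recovery constant. For a random design and $s=2$, the minimax error given the design has the order $\min(d^2,\log n)\,n^{-6/(d+4)}$. For both designs, all estimates quadratic in the responses lose an unbounded factor in high dimension.

*Key Words:* variance estimation, regression, growing dimension, exact constant, Hermite polynomials

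## 1. INTRODUCTION

We study observations
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with design points $X_i\in[0,1]^d$ and independent $\mathcal N(0,\sigma^2)$ errors. The unknown function $f$ has Hölder smoothness $s$ with constant $L$. The target is $\sigma^2$. If the design is random, risks are computed given the design.

Spokoiny (2002) treated $s=2$. By averaging squared pseudo-residuals he obtained a deviation bound and the accuracy $n^{-1/2}+n^{-4/d}$. On the regular grid his bias bound is $dL^2n^{-4/d}/2$ in our notation, and he proved that the exponent is optimal over a Sobolev type class. Munk et al. (2005), Wang et al. (2008) and Cai et al. (2009) led to the grid rate $n^{-1/2}+n^{-2s/d}$ for Hölder classes.

Close pairs of points make a random design more informative; see Robins et al. (2008) and Shen et al. (2020). For $s>1$ and $d>4s$, Aronow and Lopatto (2026) and Dobriban et al. (2026) attained the rate $n^{-2(s+1)/(d+4)}$. The former also showed that this exponent is optimal for the unconditional risk, when the design density is rough and the error law may depend on the covariate.

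These results keep $d$ fixed, and the difference-based estimates behind them are quadratic in the responses. In a different model, that of bounded normal means, Kotekal (2024) used high order cumulants to obtain the optimal rate $\log\log n/\log n$.

This paper finds the optimal dependence on $d$, and on the grid also the exact constant. For $s=2$, the minimax mean absolute error on the grid is
$$(1+o(1))\,r_2^2L^2n^{-4/d}\Big(\frac1d+\frac{\log\log n}{4\log n}\Big),\qquad \frac1{32}\le r_2^2\le\frac{32}{315},$$
as $d$ and $n^{1/d}$ grow at any relative speed. For large samples, the factor $d$ in Spokoiny's bound thus becomes $1/d$. No quadratic estimate gets below the order $L^2n^{-4/d}$. For a random design, the optimal order is $\min(d^2,\log n)\,n^{-6/(d+4)}$, while quadratic estimates cannot beat $d^2n^{-6/(d+4)}$.

All upper bounds come from one deviation inequality, valid for every design. For the exact lower bound we construct a prior under which the values of $f$ at the design points are dependent. We do not find the exact constant for a fixed $d$, and our random design lower bound concerns the conditional risk only.

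## 2. THE ESTIMATE

If too much Gaussian noise is removed from a distribution, some even moment becomes negative. We estimate the point at which this first happens. The idea goes back to Lindsay (1989), who used moment determinants for finite mixtures; see also Wu and Yang (2020).

### 2.1. Pseudo-residuals

Let $c_1,\dots,c_N\in\mathbb R^n$ be orthonormal vectors depending on the design only. The pseudo-residuals are
$$Z_i=c_i^\top Y=\theta_i+\sigma\xi_i,\qquad \theta_i=\sum_j c_{ij}f(X_j),$$
with independent standard normal $\xi_i$. Put $b=\max_i|\theta_i|$. Lemmas 3.1 and 3.2 supply suitable vectors.

### 2.2. Procedure with a fixed order

Let $H_j$ be the monic Hermite polynomials orthogonal for $\mathcal N(0,1)$, and let $z_j$ be the largest zero of $H_j$. Define
$$A_j(y;t)=\sum_{l=0}^j\binom jl\frac{y^{2l}}{(2l-1)!!}(-t)^{j-l}.$$
For $t>0$ this equals $t^jH_{2j}(y/\sqrt t)/(2j-1)!!$. Here and below $\xi$ is standard normal. We have
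$$A_j(y;t-w)=\sum_{l=0}^j\binom jlA_l(y;t)w^{j-l},\qquad \boldsymbol EA_j(\theta+\sigma\xi;t)=A_j(\theta;t-\sigma^2). \tag{2}$$
Given a group of $M$ pseudo-residuals, let $\bar A_j(t)$ be the average of $A_j(Z_i;t)$ over the group, and set
$$\widehat t_k=\min\Big\{t\ge0:\ \min_{1\le j\le k}\bar A_j(t)\le0\Big\}.$$
In particular, $\widehat t_1$ is the mean of the squared pseudo-residuals.

### 2.3. Procedure with a data-driven order

Fix $\gamma\ge1$. Form $\lceil8\gamma\rceil$ disjoint groups of size $M=\lfloor N/\lceil8\gamma\rceil\rfloor$, and put $\delta=2M^{-1/2}$. Call an integer $k\ge1$ *admissible* if $354\,\delta^{1/k}\le1$. In each group compute
$$\min_{k\text{ admissible}}\ \frac{\widehat t_k}{1-177\,\delta^{1/k}}. \tag{3}$$
The estimate $\widehat\sigma^2$ is the median of these values. If no order is admissible, put $\widehat\sigma^2=1$. The procedure does not use $b$ or $L$. Its numerical constants have not been optimized.

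## 3. PROPERTIES

Throughout, the constants $c,C>0$ do not depend on $n$ or $d$.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for every design, every $f$, every $\sigma>0$ and every admissible $k$, with probability at least $1-e^{-\gamma}$,*
$$0\le\widehat\sigma^2-\sigma^2\le\frac{b^2}{z_{k+1}^2}+C\Big(\sigma^2+\frac{b^2}k\Big)\Big(\frac\gamma N\Big)^{1/(2k)}.$$

*Remark 3.1.* One has $z_1=0$, $k\le z_{k+1}^2\le4k$ and $z_k^2/k\to4$. The order $k=1$ gives the usual bias $b^2$. A large order divides it by about $4k$.

### 3.1. The rate of estimation

For $s>0$ put $p=\lceil s\rceil$ and $\nu=s-p+1$. For $f:\mathbb R^d\to\mathbb R$ define
$$[f]=\sup_{x\ne y}\frac{\|f^{(p-1)}(x)-f^{(p-1)}(y)\|}{|x-y|^\nu},\qquad \mathcal H(s,L)=\{f:[f]\le L\}.$$
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm of a multilinear form. For twice differentiable functions, $\mathcal H(2,L)$ is Spokoiny's class $\mathcal F(2,L/2)$. All functions used in our lower bounds are infinitely differentiable.

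We measure accuracy by
$$R=\inf_{\widetilde\sigma^2}\sup\boldsymbol E|\widetilde\sigma^2-\sigma^2|,\qquad Q(\gamma)=\inf\big\{h:\ \sup\boldsymbol P(|\widetilde\sigma^2-\sigma^2|>h)\le e^{-\gamma}\text{ for some }\widetilde\sigma^2\big\}.$$
The suprema are over $f\in\mathcal H(s,L)$ and $\sigma^2\in[1,2]$, with the design held fixed. We consider two designs.

**ED (Equispaced design).** The points form the grid $\{1/m,\dots,1\}^d$, where $n=m^d$ and $m\ge p+1$.

**RD (Random design).** The points are i.i.d. with a density on $[0,1]^d$ lying between $a^d$ and $a^{-d}$, for a fixed $a\in(0,1]$. Here $s=2$, $d\ge9$ and $\rho:=\sqrt d\,n^{-1/d}\le\rho_0$.

Under RD we fix $L$, $\gamma$ and $\mu\in(0,1)$. The constants, including the sufficiently small $\rho_0$, may depend on $a,L,\gamma,\mu$. The phrase *for most designs* means with design probability at least $1-\mu$.

The smallest worst-case bias of a normalized difference scheme is
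$$r_s=\inf_{d\ge1}\ \inf_c\ \sup_{[f]\le1}\sum_{x\in\mathbb Z^d}c_xf(x),$$
where $c$ is finitely supported and $\sum c_x^2=1$. Lemma 4.3 shows that $r_s>0$.

*Remark 3.2.* For $s\le1$ we have $r_s^2=1/2$. First differences give the upper bound. Conversely, the values $c_x/\sqrt2$ differ by at most one, so they extend to a function with $[f]\le1$.

For $s=2$, the scheme $(1,-4,6,-4,1)$ has a Peano kernel of $L_1$ norm $8/3$, whence $r_2^2\le32/315$. By Wells (1973), values with $|\theta_x-\theta_y|\le|x-y|^2/4$ extend to a function with $1$-Lipschitz gradient. Taking $\theta=c/\sqrt{32}$ gives $r_2^2\ge1/32$.

**LEMMA 3.1.** *Under ED there are pseudo-residuals with $N\ge n/(2p+2)$ and $b\le Lm^{-s}$ on $\mathcal H(s,L)$. For each $\eta>0$ and all sufficiently large $d$ and $m$, there are pseudo-residuals with $N\ge c(s,\eta)\,n$ and $b\le(r_s+\eta)Lm^{-s}$.*

**LEMMA 3.2.** *Assume RD, and put $q=n^{-6/(d+4)}$ and $k_*=\lceil d^2/\log n\rceil$. For most designs there are pseudo-residuals with $N\ge q^{-2k_*}$ and $b^2\le Cd^2q$ on $\mathcal H(2,L)$.*

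Define
$$\psi_1=\sqrt{\frac\gamma n}+u\log\Big(1+\frac1u\Big),\qquad u=\frac{L^2n^{-2s/d}}{\log(en/\gamma)},$$
$$\psi_2=\frac{r_s^2L^2}4\,n^{-2s/d}\Big(\frac{2s}d+\frac{\log\log n}{\log n}\Big),\qquad \psi_3=\min(d^2,\log n)\,n^{-6/(d+4)}.$$

**THEOREM 3.2.**

*(i) Under ED, $Q(\gamma)\le C(s)\,\psi_1$ for all $d$, $m$, $L>0$ and $2\le\gamma\le n$.*

*(ii) Under ED with $s$ and $L$ fixed, $R\le(1+o(1))\,\psi_2$ as $\min(d,m)\to\infty$.*

*(iii) Under RD, $Q(\gamma)\le C\psi_3$ for most designs.*

Parts (i) and (iii) are attained by $\widehat\sigma^2$, and part (ii) by $\widehat\sigma^2-\psi_2$, in each case projected onto $[1,2]$.

### 3.2. Quadratic estimates and non-Gaussian errors

The gain requires both higher moments and knowledge of the error law. Define $Q^{\rm quad}(\gamma)$ like $Q(\gamma)$, but allow only polynomials of degree at most two in $Y$. Their coefficients may depend on the design.

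**THEOREM 3.3.** *Let $\gamma\ge5$. Under ED,*
$$Q^{\rm quad}(\gamma)\ge c(s)\min(1,L^2n^{-2s/d}).$$
*The same bound holds for all estimates if the common error law is only known to be a centered normal law convolved with a symmetric, possibly degenerate, two-point law. Under RD, $Q^{\rm quad}(\gamma)\ge c\,d^2n^{-6/(d+4)}$ for most designs.*

For fixed $L$ and $\gamma$, quadratic estimates therefore lose a factor of order at least $\min(d,\log n/\log\log n)$ under ED as $d,m\to\infty$. Under RD they lose a factor of order at least $d^2/\log n$.

### 3.3. Optimality of the rates and of the constant

**THEOREM 3.4.** *Under the respective conditions of Theorem 3.2, with $\gamma\ge2$:*

*(i) $Q(\gamma)\ge c(s)\,\psi_1$;*

*(ii) $R\ge(1-o(1))\,\psi_2$;*

*(iii) $Q(\gamma)\ge c\,\psi_3$ for most designs.*

Hence $R/\psi_2\to1$. This also describes the classical asymptotics with $d$ fixed. The upper and lower limits of $d\,n^{2s/d}R$ as $n\to\infty$ both tend to $s\,r_s^2L^2/2$ as $d\to\infty$. For Lipschitz functions this number is $L^2/4$.

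## 4. PROOFS

We use classical facts on Hermite polynomials and Gauss quadrature from Szegő (1975) and Abramowitz and Stegun (1964). Among them is Cramér's inequality $|H_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$. The auxiliary Lemmas 4.3–4.6 are proved at the end.

### 4.1. Proof of Theorem 3.1

**LEMMA 4.1.** *If $|\theta_i|\le b$ for all $i$ and $v=b^2/z_{k+1}^2$, then $\sum_iA_j(\theta_i;v)\le0$ for some $1\le j\le k$.*

*Proof.* The case $b=0$ is clear. Let $z=z_{k+1}$ and $S(y)=H_{k+1}(y)/(y^2-z^2)$. By the Christoffel–Darboux formula,
$$(y+z)S(y)=\frac{k!}{H_k(z)}\sum_{l\le k}\frac{H_l(z)}{l!}H_l(y),$$
and all coefficients on the right are positive. Since $yS$ and $zS$ have opposite parity, $S$ has nonnegative Hermite coefficients. Products of Hermite polynomials have nonnegative Hermite coefficients, so the same is true of $P=H_{k+1}S$.

The polynomial $P$ is even and has degree $2k$. Its Gaussian mean is zero because $\deg S<k+1$. Thus $P=\sum_{j=1}^kd_jH_{2j}$ with $d_j\ge0$ and $d_k=1$. Finally, $P=H_{k+1}^2/(y^2-z^2)\le0$ on $[-z,z]$. Sum this inequality over $y=\theta_i/\sqrt v$. ∎

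By scaling, let $\sigma=1$. Consider one group and put $\alpha_j(t)=\boldsymbol E\bar A_j(t)$. The expansion $H_{2l}(\theta+\xi)=\sum_i\binom{2l}i\theta^iH_{2l-i}(\xi)$ gives, for every $h>0$,
$$\boldsymbol EA_l(\theta+\xi;1)^2=\frac{(2l)!!}{(2l-1)!!}\sum_{i=0}^{2l}\binom{2l}i\frac{\theta^{2i}}{i!}\le8^le^h\max(1,\theta^2/h)^{2l}. \tag{4}$$

The polynomial $H_{2l}$ can be negative only for $y^2\le8l$. There, factoring over its zeros gives $|H_{2l}|\le(8l)^l$. As $(2l-1)!!\ge(2l/e)^l$, it follows that $A_l(y;1)\ge-11^l$ everywhere. The variables
$$W_i=\frac{A_l(Z_i;1)+11^l}{\theta_i^{2l}/(2l-1)!!+11^l}$$
are therefore nonnegative with mean one, and $A_l(Z_i;1)\ge11^l(W_i-1)$. By (4) with $h=2l$, their standard deviations are at most $8^l$.

Fix the order $k$ in the theorem. Put $\kappa=\max(1,b^2/k)$ and $\delta'=\delta e^{k/2}\le1$. Apply Chebyshev's inequality to the average of the $W_i$, and to $\bar A_l(1)$ using (4) with $h=k$. Outside an event of probability at most $2\sum_{l\ge1}4^{-l-1}<1/4$, we get
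$$\bar A_l(1)\ge-176^l\delta\quad(l\ge1),\qquad |\bar A_l(1)-\alpha_l(1)|\le(6\kappa)^l\delta'\quad(l\le k). \tag{5}$$

Assume (5). Let $k'$ be any admissible order, $j\le k'$ and $177\,\delta^{1/k'}<w\le1$. By (2),
$$\bar A_j(1-w)\ge w^j-177^j\delta>0.$$
Hence $\widehat t_{k'}\ge1-177\,\delta^{1/k'}$, and (3) is at least one.

Next put $v=b^2/z_{k+1}^2\le\kappa$, and suppose that $w=\widehat t_k-1-v$ is positive. By continuity $\bar A_l(\widehat t_k)\ge0$ for $l\le k$. So (2) gives $\bar A_j(1+v)\ge w^j$ for all $j\le k$.

By Lemma 4.1, some $1\le j\le k$ has $\alpha_j(1+v)\le0$. For this $j$, (2) and (5) give $\bar A_j(1+v)\le(7\kappa)^j\delta'$. Therefore $w\le12\kappa\delta^{1/k}$, and (3) is at most
$$(1+v+12\kappa\delta^{1/k})(1+354\,\delta^{1/k})\le1+v+C\kappa\delta^{1/k}.$$

The groups are independent. By Hoeffding's inequality, more than half of them satisfy (5) with probability at least $1-e^{-\gamma}$. Since $\delta\le C\sqrt{\gamma/N}$, the theorem follows. ∎

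### 4.2. Proof of Lemmas 3.1 and 3.2

Under ED, cut the grid lines in the first coordinate direction into disjoint runs of $p+1$ points. The $p$th difference of $f$ along a run is at most $Lm^{-s}$ in modulus, and normalization only reduces it. For the second claim, fix a scheme whose bias is at most $r_s+\eta$. Embed it in the first coordinates, rescale it to the grid, and take disjoint translates. This proves Lemma 3.1.

Under RD we correct close pairs by interpolation, as Aronow and Lopatto (2026) and Dobriban et al. (2026) do. We use convex combinations so that the constants do not depend on $d$. Put $\tau=n^{-(d-8)/(d(d+4))}$. Direct computation gives
$$\rho^4\tau^2=d^2q,\qquad n\tau^d=q^{-2},\qquad \tau\le n^{-1/(13d)}\le\rho^{1/13},\qquad q^{-2k_*}\le e^{12d}q^{-2}. \tag{6}$$
Also $k_*\le d$ and $\psi_3/2\le d^2q/k_*\le\psi_3$. A ball of radius $y\rho$ has volume between $(2y)^d/n$ and $(5y)^d/n$.

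Let $h=A\rho$ for a large constant $A$. Take a maximal $16h$-separated set in $[1/4,3/4]^d$. It has at least $n(160A)^{-d}$ points. For small $\rho_0$, the open balls of radius $8h$ around them are disjoint and lie in the cube.

Call such a ball, with center $x_0$, *good* if every point within $4h$ of $x_0$ is within $2h$ of one of the first $\lfloor n/2\rfloor$ design points. An $h$-net shows that a ball fails to be good with probability at most $9^d\exp\{-(2aA)^d/3\}$. Choose $A$ so that this is at most $\mu/4$ for all $d$. Then at least half of the balls are good with probability at least $1-\mu/2$.

In a good ball, the convex hull of the design points from the first half contains the ball of radius $2h$ around $x_0$, by comparison of support functions. Choose one such design point $X_i$ within $2h$ of $x_0$.

Put $h'=A'\tau\rho$ for a second large constant $A'$. Reduce $\rho_0$ so that $h'\le2h$ and $2aA'\tau\le1$. Given the first half, some point $X_j$ of the second half falls within $h'$ of $X_i$ with probability at least $(2aA'\tau)^d/4$. These events are negatively correlated across balls. Their count thus has variance at most its mean, and by (6) the mean is at least
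$$\tfrac18\big(aA'/(80A)\big)^dn\tau^d\ge(8/\mu)\,q^{-2k_*}$$
for large $A'$. So the count is at least $q^{-2k_*}$ with probability at least $1-\mu/2$.

For each resulting pair, the convex hull property gives $X_j-X_i=\sum_l\lambda_lX_l$. The sum is over first-half points of the same ball, with $\sum\lambda_l=0$ and $\sum|\lambda_l|\le h'/h$. The contrast $Y_j-Y_i-\sum\lambda_lY_l$ annihilates affine functions, and its coefficient vector has norm at least one. Taylor's formula at $X_i$ bounds the modulus of its mean by
$$\tfrac L2\{h'^2+(h'/h)(10h)^2\}\le C\rho^2\tau.$$
The contrasts have disjoint supports. Normalizing them and using (6) proves Lemma 3.2. ∎

### 4.3. Proof of Theorem 3.2

(i) Put $\ell=\log(en/\gamma)$ and $\Lambda=\log(1+1/u)$. The inequalities $y/(1+y)\le\log(1+y)\le y/\sqrt{1+y}$ give
$$e^{-\Lambda}\le u\Lambda\le e^{-\Lambda/2}. \tag{7}$$
Lemma 3.1 gives $b^2\le u\ell$. Take $k=\max(1,\lfloor\ell/(2\Lambda)\rfloor)$. Then
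$$b^2/k\le4u\Lambda,\qquad(\gamma/N)^{1/(2k)}\le Ce^{-\ell/(2k)}\le C\max(e^{-\ell/2},e^{-\Lambda})\le C\psi_1.$$
If $\psi_1$ is below a small constant, then $k$ is admissible and Theorem 3.1 applies. Otherwise the projection onto $[1,2]$ suffices.

(ii) Put $\Lambda_*=\log(m^{2s}\log n)$ and $K=\log n/\Lambda_*$. Since $\log n\ge d$ for $m\ge3$, we have
$$\psi_2=\frac{r_s^2L^2m^{-2s}}{4K}=\frac{r_s^2L^2}4\Lambda_*e^{-\Lambda_*},\qquad\Lambda_*\to\infty,\qquad\frac K{\log d}\to\infty. \tag{8}$$
Fix a small $\eta>0$. Use the second part of Lemma 3.1, with $\gamma=\log n$ and $k=\lfloor(1-\eta)K/2\rfloor$. Then
$$(\gamma/N)^{1/(2k)}\le\exp\{-(1-o(1))\Lambda_*/(1-\eta)\}=o(\psi_2),$$
so $k$ is eventually admissible. By Theorem 3.1 and Remark 3.1,
$$0\le\widehat\sigma^2-\sigma^2\le(2+O(\eta)+o(1))\,\psi_2$$
outside an event of probability at most $1/n=o(\psi_2)$. Subtract $\psi_2$, project onto $[1,2]$, and let $\eta\to0$.

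(iii) Use Lemma 3.2 and $k=k_*$. Then $(\gamma/N)^{1/(2k)}\le\sqrt\gamma\,q$, so $k$ is admissible for small $\rho_0$. Both $q$ and $b^2/k$ are at most $C\psi_3$, and $\psi_3\le1$. ∎

### 4.4. Proof of Theorem 3.3

Suppose that $v\le1$ and that $S$ is a set of at most $v^{-2}$ indices with the following property: every vector equal to $0$ on $S$ and to $\pm\sqrt v$ elsewhere is the vector of values of some $f\in\mathcal H(s,L)$.

Under ED, Lemma 4.3 gives this with $S=\emptyset$ and $v=c\min(1,L^2m^{-2s})$. Under RD, take $v=\epsilon\,d^2q$ and $S=\{i:c_0L\beta_i<\sqrt v\}$, in the notation of Lemma 4.5. By that lemma and (6), $v^2\boldsymbol E|S|\le d^4(C\epsilon)^{d/2}\le\mu$ for a small constant $\epsilon$. So the supposition holds for most designs.

Let $T$ be a quadratic estimate with $\sup\boldsymbol P(|T-\sigma^2|>h)\le e^{-5}$. A polynomial $U$ of degree two in Gaussian variables satisfies $\boldsymbol EU^4\le81(\boldsymbol EU^2)^2$. If $U\neq0$, the Paley–Zygmund inequality gives $\boldsymbol P(U^2>\boldsymbol EU^2/4)\ge1/144>e^{-5}$. Hence the root mean squared error of $T$ is at most $2h$ throughout the model.

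Let $\boldsymbol P_0$ correspond to $f=0$ and $\sigma^2=1+v$. Let $\boldsymbol P_1$ correspond to $\sigma^2=1$ and the values above, with independent fair signs. If $t_{ii}$ is the coefficient of $Y_i^2$ in $T$, then
$$v-4h\le\boldsymbol E_0T-\boldsymbol E_1T=v\sum_{i\in S}t_{ii}\le v\sqrt{|S|\operatorname{Var}_0T}\le2h.$$
Thus $h\ge v/6$.

Finally, when $S=\emptyset$, the law $\boldsymbol P_1$ also arises from $f=0$ and errors $\xi_i\pm\sqrt v$, whose variance is $1+v$. No estimate can distinguish these two cases. This proves the non-Gaussian claim. ∎

### 4.5. Proof of Theorem 3.4, parts (i) and (iii)

Here we use independent moment-matching priors, following Wang et al. (2008). The quadrature bound below is as in Wu and Verdú (2010).

Let $G_k$ have the Gauss quadrature law on the zeros of $H_k$. It is symmetric and shares its first $2k-1$ moments with $\xi$. Its even moments do not exceed those of $\xi$, so $\boldsymbol Ee^{G_k^2/4}\le\sqrt2$. For $v\le1$ and $\lambda=v/(1+v)$, Mehler's formula and Cramér's inequality give
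$$\chi^2\big(\sqrt vG_k+\xi\,\big\|\,\mathcal N(0,1+v)\big)=\sum_{j\ge k}\lambda^{2j}\frac{(\boldsymbol EH_{2j}(G_k))^2}{(2j)!}\le4v^{2k}.$$

Suppose that, for some integers $k_i\ge1$, all vectors with $\theta_i^2\le4v(k_i-1)$ are vectors of values of functions in $\mathcal H(s,L)$. We claim that
$$8\sum_iv^{2k_i}\le\gamma\quad\Longrightarrow\quad Q(\gamma)\ge v/2. \tag{9}$$
Let $\boldsymbol P_0$ be as above. Let $\boldsymbol P_1$ correspond to $\sigma^2=1$ and independent values $\sqrt vG_{k_i}$. Then $1+\chi^2(\boldsymbol P_1\|\boldsymbol P_0)\le e^{\gamma/2}$. If $Q(\gamma)<v/2$, some event has $\boldsymbol P_0$-probability at most $e^{-\gamma}$ and $\boldsymbol P_1$-probability at least $1-e^{-\gamma}$. The Cauchy–Schwarz inequality then gives $1+\chi^2\ge e^\gamma(1-e^{-\gamma})^2>e^{\gamma/2}$, a contradiction.

(i) The choice $k_i=1$ allows $v=\sqrt{\gamma/(8n)}$. Next take all $k_i$ equal to $k=\lfloor\ell/\Lambda\rfloor+1$, and $v=cu\Lambda$. Then $4v(k-1)\le4cL^2m^{-2s}$, so Lemma 4.3 provides the functions if $c$ is small. By (7), $8nv^{2k}\le8c^2ne^{-\ell}\le\gamma$. Applying (9) to both choices proves (i).

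(iii) With $\beta_i$ and $c_0$ from Lemma 4.5 and a small constant $\epsilon$, take
$$v=\epsilon\,d^2q/k_*,\qquad k_i=1+\lfloor c_0^2L^2\beta_i^2/(4v)\rfloor.$$
That lemma provides the functions and gives $\boldsymbol P(k_i=j)\le(C\epsilon j/k_*)^{d/2}\tau^d$.

By (6), $n\tau^dv^2\le d^4$ and $v\le\tau^2\le e^{-2d/(13k_*)}$. Also $(j/k_*)^{1/2}\le2e^{2(j-1)/(13k_*)}$. Consequently
$$\boldsymbol E\sum_iv^{2k_i}\le d^4(4C\epsilon)^{d/2}\sum_{j\ge1}e^{-2d(j-1)/(13k_*)}.$$
Since $k_*\le d$, this is at most $\mu/4$ for small $\epsilon$. Markov's inequality and (9) prove (iii). ∎

### 4.6. Proof of Theorem 3.4, part (ii)

The preceding prior loses a constant factor, because neighboring values can be extreme at the same time. For $s\le1$ it yields only half of $\psi_2$. We now make nearby sites share one budget for their squared values. The construction is a localized form of the tensor formula of Smolyak (1963).

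We start with a consequence of a restricted range inequality of the type due to Mhaskar and Saff (1984).

**LEMMA 4.2.** *For each $\eta>0$ there is $c>0$ with the following property. For all large integers $D$, with $t=(1+\eta)\sqrt{2D}$, there is a function $w$ vanishing off $[-t,t]$ such that $|w-1|\le e^{-cD}$ on $[-t,t]$ and $\boldsymbol EP(\xi)w(\xi)=\boldsymbol EP(\xi)$ for all polynomials $P$ of degree at most $D$.*

*Proof.* The function $F=Pe^{-y^2/2}$ is a combination of the orthonormal Hermite functions $h_0,\dots,h_D$ of $L_2(\mathbb R)$. Since $|h_j|\le1$, its coefficients are at most $\|F\|_1$ in modulus. For $\alpha>0$, Mehler's formula reads $\sum_je^{-2\alpha j}h_j(y)^2=C_\alpha^2e^{-y^2\tanh\alpha}$. Thus
$$|h_j(y)|\le C_\alpha\exp\{\alpha D-\tfrac12y^2\tanh\alpha\},\qquad j\le D.$$
Choose $\alpha$ with $(1+\eta)^2\tanh\alpha>\alpha$. For large $D$, integration gives
$$\int_{|y|>t}|F|\le e^{-cD}\int_{|y|\le t}|F|.$$
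By the Hahn–Banach theorem in $L_1[-t,t]$, there is $g$ with $|g|\le e^{-cD}$ and $\int_{|y|>t}F=\int_{|y|\le t}gF$ for all such $F$. Take $w=(1+g)\mathbf 1_{[-t,t]}$. ∎

*The prior.* Fix $\eta>0$ and an integer $J\ge2$. Put $D=\lceil(1+\eta)K/J\rceil$, with $K$ from (8). For $0\le j<J$, let $w_j$ be the function of Lemma 4.2 for the degree $(j+1)D$. Its support is $[-t_j,t_j]$, where
$$t_j^2=(j+1)T^2/J,\qquad T^2=2(1+\eta)^2JD.$$
Set $w_{-1}=0$, $w_J=1$, $t_J=\infty$ and $u_j=w_j-w_{j-1}$ for $0\le j\le J$. Then $\sum_ju_j=1$, $|u_j|\le2$ and $\boldsymbol Eu_0(\xi)=1$. For $j\ge1$, the function $u_j$ is orthogonal under the Gaussian law to all polynomials of degree at most $jD$.

Let $\varrho$ be the radius in Lemma 4.4, and fix an integer $R_0\ge\kappa_sJ\varrho$, with $\kappa_s$ from Lemma 4.3. Call two sites of $G=\{1,\dots,m\}^d$ adjacent if their distance is at most $R_0$. Let $\mathcal V$ be the family of connected sets of at most $J$ sites. With $\Gamma=(2d+1)^{J^2R_0^2}$, each site shares a set of $\mathcal V$ with at most $\Gamma$ others, and $|\mathcal V|\le n\Gamma^J$.

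Call a labeling $\boldsymbol j\in\{0,\dots,J\}^G$ *allowed* if $\sum_{x\in V}j_x<J$ for every $V\in\mathcal V$. Define
$$W(y)=\sum_{\boldsymbol j\text{ allowed}}\ \prod_{x\in G}u_{j_x}(y_x),\qquad y\in\mathbb R^G.$$

*Step 1: $W$ is a probability density with respect to the standard Gaussian law.* Only the zero labeling contributes to the integral, so the integral is one.

Fix $y$, and let $o_x$ be the least $j$ with $|y_x|\le t_j$. Then $u_j(y_x)=0$ for $j<o_x$, while
$$u_{o_x}(y_x)\ge1-e^{-cD},\qquad|u_j(y_x)|\le2e^{-cD}\quad(j>o_x).$$
Apply Lemma 4.6 with the labels $\{o_x,\dots,J\}$ and the weights $u_j(y_x)/u_{o_x}(y_x)$. Its smallness condition holds eventually, since $D/\log d\to\infty$. Hence $W(y)\ge0$.

*Step 2: the prior is carried by the Hölder ball.* If $W(y)\ne0$, then $|y_x|\le t_{j_x}$ for all $x$ and some allowed $\boldsymbol j$. Write $y=y'+y''$, where $y'$ is $y$ clipped coordinatewise to $[-t_0,t_0]$. Then
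$$|y'_x|\le T/\sqrt J,\qquad(y''_x)^2\le t_{j_x}^2-t_0^2=j_xT^2/J.$$
Every connected component of $\{x:j_x\ge1\}$ has fewer than $J$ sites, since otherwise a connected subset of $J$ sites would violate its constraint. Its label sum is therefore below $J$. So $y''$ has Euclidean norm at most $T$ on each component.

Interpolate $y''$ on each component by Lemma 4.4, and add the pieces using Lemma 4.3. Interpolate $y'$ by Lemma 4.3. This gives a smooth $g$ equal to $y$ on $G$ with
$$[g]\le TB,\qquad B=r_s^{-1}+\eta+C_sJ^{-1/2}.$$
Put $v=L^2m^{-2s}/(TB)^2$. Then $f(x)=\sqrt v\,g(mx)$ belongs to $\mathcal H(s,L)$. By (8),
$$\frac v2\sim\frac{\psi_2}{(1+\eta)^3(r_sB)^2},\qquad v^{JD}\le n^{-1-\eta+o(1)}. \tag{10}$$

*Step 3: the two laws are close.* Let $\boldsymbol P_1$ be the law of $Y=\sqrt v\,y+\boldsymbol\xi$, where $y$ has density $W$ and $\boldsymbol\xi$ is an independent standard Gaussian vector. If $y$ is instead standard Gaussian, the law of $Y$ is $\boldsymbol P_0=\mathcal N(0,(1+v)I)$. Under this second joint law, the likelihood ratio equals $\boldsymbol E(W(y)\mid Y)$.

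Two conditionally independent copies of $y$ given $Y$ are standard Gaussian with coordinatewise correlation $\lambda=v/(1+v)$. Therefore
$$1+\chi^2(\boldsymbol P_1\|\boldsymbol P_0)=\sum_{\boldsymbol j,\boldsymbol j'\text{ allowed}}\ \prod_xU(j_x,j'_x),\qquad U(j,j')=\boldsymbol Eu_j(\xi)u_{j'}(\xi'),$$
where $\xi,\xi'$ are jointly standard normal with correlation $\lambda$. Expanding in Hermite polynomials gives
$$U(0,0)\ge1,\qquad|U(j,j')|\le4\lambda^{D\max(j,j')},\qquad\sum_{j,j'}U(j,j')=1.$$

Apply Lemma 4.6 again, with the labels $(j,j')$, the base label $(0,0)$ and the weights $U/U(0,0)$. The constraint on $V$ is that both label sums are below $J$. The smallness condition holds since $\Gamma\lambda^D\to0$. A violation on $V$ forces $\sum_{x\in V}\max(j_x,j'_x)\ge J$, so $\pi_V\le\{4(J+1)^2\}^J\lambda^{JD}$. Hence
$$\log(1+\chi^2)\le C_J\,n\,\Gamma^Jv^{JD}\to0,$$
by (10) and because $\Gamma^J=n^{o(1)}$.

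The law $\boldsymbol P_0$ corresponds to $f=0$ and $\sigma^2=1+v$. The law $\boldsymbol P_1$ is a mixture over $\mathcal H(s,L)$ with $\sigma^2=1$. Thus
$$R\ge\frac v2\int\min(\mathrm d\boldsymbol P_0,\mathrm d\boldsymbol P_1)=(1-o(1))\frac v2.$$
Use (10), and then let $J\to\infty$ and $\eta\to0$. ∎

### 4.7. Interpolation with dimension-free constants

Fix a smooth function $\phi$ of $|x|^2$ that equals one for $|x|\le1/2$ and is supported in the open unit ball. By the chain rule, the operator norms of its derivatives have bounds independent of $d$.

**LEMMA 4.3.** *Put $\kappa_s=2+2^{1+1/\nu}$. Let finitely many smooth functions $g_i$ satisfy $[g_i]\le B$, each being supported in a union of at most $J$ balls of radius $\varrho$. If centers belonging to different functions are at least $\kappa_sJ\varrho$ apart, then $[\sum g_i]\le B$.*

*In particular, any values $\theta_x$ on a finite subset of $\mathbb Z^d$ have a smooth interpolant with $[g]\le C_s\max|\theta_x|$.*

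*Proof.* A line meets the support of $g_i$ in length at most $2J\varrho$. Hence $\|g_i^{(p-1)}\|\le B(2J\varrho)^\nu$ everywhere. If $x$ and $y$ lie in different supports, then $|x-y|^\nu\ge2(2J\varrho)^\nu$, which gives the required bound. In all other cases at most one function contributes to the increment.

For the last claim, use the functions $\theta_x\phi(\kappa_s(\cdot-x))$. ∎

**LEMMA 4.4.** *For each $J$ and $\eta>0$ there is $\varrho=\varrho(s,J,\eta)\ge1$ with the following property. Every $\theta:\mathbb Z^d\to\mathbb R$ with at most $J$ nonzero entries and $\sum\theta_x^2\le1$ is the restriction of a smooth $g$ with $[g]\le r_s^{-1}+\eta$, supported within distance $\varrho$ of the support of $\theta$.*

*Proof.* We use induction on $J$, the case $J=0$ being trivial. Let $\varrho'$ be the radius for $J-1$. If the support splits into two nonempty parts at distance at least $\kappa_sJ\varrho'$, apply the induction hypothesis to each part and use Lemma 4.3.

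Otherwise the support has diameter at most $\varrho_0=\kappa_sJ^2\varrho'$. Translate it so that it contains the origin. Its points then have nonzero entries in at most $J\varrho_0^2$ coordinates, which we call active.

Take a finite lattice cube centered at the origin, with half-side at least $p$. The restrictions to this cube of smooth functions with $[f]\le1$ form a convex set. By the definition of $r_s$ and mollification, its support function is at least $r_s|c|$. So the set contains the open Euclidean ball of radius $r_s$. Hence some smooth $g$ with $[g]\le B:=r_s^{-1}+\eta/2$ agrees with $\theta$ on the cube. Averaging over reflections, we may take $g$ even in every inactive coordinate. The constants below depend only on $s,J,\eta$, and not on the cube.

Let $P$ be the Taylor polynomial of $g$ at zero of degree $p-1$, so that $|g(x)-P(x)|\le B|x|^s$. Each monomial involves at most $p-1$ coordinates. In those coordinates, $P$ is bounded by $C$ on the product grid with nodes $0,\dots,p-1$. All coefficients of $P$ are therefore bounded by $C$.

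There are boundedly many monomials in the active coordinates. The inactive ones enter with even powers, and $\sum_{|\beta|=i}x^{2\beta}\le|x|^{2i}$. So every homogeneous part of $P$ is bounded by $C$ on the unit ball. Polarization and Taylor's formula now give
$$\|g^{(i)}(x)\|\le C(1+|x|)^{s-i},\qquad i<p.$$

For $1\le i\le I$ put $\varrho_i=2^i\varrho_0$ and $g_i=\phi(\cdot/\varrho_i)\,g$. By Leibniz's rule and scaling, $[g_i]\le C$ and $\|g_i^{(p-1)}\|\le C\varrho_i^\nu$. Consider the increment of $g_i^{(p-1)}$ between $x$ and $y$, where $|x|\le|y|$.

- If $\varrho_i>2|y|$, it equals the increment of $g^{(p-1)}$ and has norm at most $B|x-y|^\nu$.
- If $\varrho_i<|y|/2$, it vanishes unless $|x|\le\varrho_i$, and in that case $|y|\le2|x-y|$. By geometric summation these indices contribute at most $C|x-y|^\nu$ in total.
- At most three indices remain, and each contributes at most $C|x-y|^\nu$.

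Thus $\bar g=I^{-1}\sum g_i$ has $[\bar g]\le B+C/I$. Choose $I$ with $C/I\le\eta/2$, and take the cube large enough to contain all lattice points of norm at most $\varrho_I$. Then $\bar g=\theta$ on all of $\mathbb Z^d$, and $\varrho=\varrho_I$ works. ∎

The next lemma uses cardinal polynomials on three points, a device that also appears in Aronow and Lopatto (2026).

**LEMMA 4.5.** *Under RD there are an absolute constant $c_0>0$ and design-dependent numbers $\beta_i$ with the following properties. Any values with $|\theta_i|\le c_0L\beta_i$ have a smooth interpolant in $\mathcal H(2,L)$, and $\boldsymbol P(\beta_i\le y\rho^2)\le(Cy)^d$ for all $y>0$.*

*Proof.* Let $\Delta_1\le\Delta_2\le\Delta_3$ be the distances from $X_i$ to its three nearest neighbors. Let $\vartheta$ be the angle at $X_i$ between the first two. Set
$$\beta_i=\Delta_1\max(\Delta_2,\Delta_3\sin\vartheta).$$
We have two polynomials equal to one at $X_i$ and to zero at its two nearest neighbors. One is a product of two affine functions with slopes $1/\Delta_1$ and $1/\Delta_2$. The other is affine, with slope at most $2/(\Delta_1\sin\vartheta)$.

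After multiplication by $\phi(2(x-X_i)/\Delta_3)$, their Hessians have norms at most $C/(\Delta_1\Delta_2)$ and $C/(\Delta_1\Delta_3\sin\vartheta)$, respectively. The better choice gives a function $g_i$ with $g_i(X_j)=\mathbf 1(i=j)$ and $\|g_i''\|\le C/\beta_i$.

No point lies in four of the supports. Otherwise the center with the largest $\Delta_3$ would have three neighbors closer than $\Delta_3$. So $\sum\theta_ig_i$ is the required interpolant.

For the probability bound we may assume $y<1$. Let $U_1,U_2,U_3$ be independent and uniform in the unit ball, and let $\vartheta$ now be the angle between $U_1$ and $U_2$. Put
$$\mathcal E=\{|U_1|\max(|U_2|,|U_3|\sin\vartheta)\le y\}.$$
If $\beta_i\le y\rho^2$, then exactly $j\in\{1,2,3\}$ of the three nearest neighbors lie within distance $\rho$. Their displacements divided by $\rho$ satisfy the inequality in $\mathcal E$, whatever points of the unit ball fill the remaining places. A union bound over ordered $j$-tuples gives
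$$\boldsymbol P(\beta_i\le y\rho^2)\le3(5/a)^{3d}\boldsymbol P(\mathcal E).$$
The three radii and the angle are independent, each $|U_j|^d$ is uniform on $[0,1]$, and $\vartheta$ has density proportional to $\sin^{d-2}\vartheta$. Bounding the maximum below by the geometric mean, we get
$$\boldsymbol P(\mathcal E)\le y^d\,\boldsymbol E(|U_2||U_3|\sin\vartheta)^{-d/2}=4y^d\,\boldsymbol E\sin^{-d/2}\vartheta\le(Cy)^d.\qquad∎$$

### 4.8. A local lemma for signed weights

The proof below adapts the ratio induction known from the Lovász local lemma and from zero-free regions of independence polynomials; see Scott and Sokal (2005) and Galvin et al. (2024).

**LEMMA 4.6.** *Let each site $x$ of a finite set $G$ have finitely many labels, among them a base label $o_x$. Let the labels carry real weights such that, for some $\Gamma\ge1$,*
$$\omega_x(o_x)=1,\qquad\sum_{j\ne o_x}|\omega_x(j)|\le\frac1{8\Gamma}.$$
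*Let $\mathcal V$ be a family of sets of at most $J$ sites, such that each site shares a set with at most $\Gamma$ others. Let each $V\in\mathcal V$ carry a constraint on its labels which, if satisfied, remains so when any label is reset to the base label.*

*Let $Z$ be the sum of $\prod_x\omega_x(j_x)$ over the labelings satisfying all constraints. Then $Z\ge0$. If the base labeling satisfies all constraints, then*
$$Z\le\exp\Big(3^J\sum_{V\in\mathcal V}\pi_V\Big)\prod_x\sum_j\omega_x(j),$$
*where $\pi_V$ is the sum of $\prod_{x\in V}|\omega_x(j_x)|$ over the labelings of $V$ that violate its constraint.*

*Proof.* Call a labeling feasible if it satisfies all constraints. Let $S\subset G$, and let $\zeta$ be a labeling equal to the base labeling on $S$. Denote by $Z(S,\zeta)$ the sum of $\prod_{x\in S}\omega_x(j_x)$ over feasible labelings that agree with $\zeta$ off $S$. This sum is empty if $\zeta$ is not feasible. For feasible $\zeta$ we prove two claims by induction on $|S|$.

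(a) $Z(S,\zeta)>0$, and $|Z(S,\zeta)/Z(S\setminus\{x\},\zeta)-1|\le1/(4\Gamma)$ for $x\in S$.

(b) If $x\notin S$, $\zeta_x=o_x$, and $\zeta'$ differs from $\zeta$ only at $x$, then $0\le Z(S,\zeta')\le2Z(S,\zeta)$.

We start from $Z(\emptyset,\zeta)=1$. Suppose (a) holds up to a given size. To prove (b) for that size, we may assume that $\zeta'$ is feasible. Remove from $S$ all sites that share a set with $x$, and call the result $S'$. The constraints involving $x$ then contain no free label and are satisfied, so $Z(S',\zeta')=Z(S',\zeta)$. By (a),
$$\frac{Z(S,\zeta')}{Z(S,\zeta)}\le\Big(\frac{1+1/(4\Gamma)}{1-1/(4\Gamma)}\Big)^\Gamma\le\frac43e^{1/4}<2.$$
Claim (a) for the next size follows by splitting the sum according to the label at $x$ and applying (b). Taking $S=G$ gives $Z\ge0$.

For the upper bound, impose the constraints one at a time. With no constraints the sum is $\prod_x\sum_j\omega_x(j)$. Let $Z'$ denote the sums for the constraints imposed so far, and let $V$ carry the next one. Extend any labeling of $V$ by base labels to a labeling $\zeta$. Then (b) and (a) give
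$$0\le Z'(G\setminus V,\zeta)\le2^JZ'(G\setminus V,o)\le3^JZ'(G,o).$$
So imposing the new constraint multiplies the total by at most $1+3^J\pi_V$. ∎
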